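\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{Exa}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\gph}{\mathop{\rm gph}}
\newcommand{\dist}{\mathop{\rm dist}}

\title{Identifying Activity with One Subsequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For the composition of a lower semicontinuous function $h$ with a smooth map, Lewis and Wright proved that, under a transversality condition, approximate critical points reveal which closed pieces of the graph of $\partial h$ contain an exact multiplier. Their proof uses a compactness lemma, a doubly indexed sequence, and four extractions of convergent subsequences. We prove the same theorem, in full generality, with one sequence and one extraction. The argument needs no lemma, and nothing from variational analysis beyond the definitions.
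\end{abstract}

\begin{keywords}
composite optimization, active set, identification, horizon subgradient, Fritz John conditions
\end{keywords}

\begin{AMS}
90C46, 49J52, 65K10
\end{AMS}

\section{Introduction} \label{sec:intro}

This note concerns the identification theorem of Lewis and Wright \cite{LW} for the problem
\begin{equation} \label{problem}
\min_x h\big(c(x)\big).
\end{equation}
We adopt their hypotheses.

\begin{assumption} \label{standing}
The outer function $h\colon\R^m\to[-\infty,+\infty]$ is lower semicontinuous, the inner map $c\colon\R^n\to\R^m$ is of class $C^1$, and $\bar x\in\R^n$ is a critical point: $0\in\partial(h\circ c)(\bar x)$. At $\bar c=c(\bar x)$ we have the transversality condition
\begin{equation} \label{cq}
w\in\partial^\infty h(\bar c) ~~\mbox{and}~~ \nabla c(\bar x)^*w=0
\quad\Longrightarrow\quad w=0.
\end{equation}
\end{assumption}

The notation is that of \cite[Definition 8.3]{RW}, which we recall because the proof works directly from it. Let $h$ be finite at $y$. A vector $v$ is a {\em regular subgradient} of $h$ at $y$ if
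\[
h(z)\ge h(y)+\langle v,z-y\rangle+o(|z-y|) \quad\mbox{as } z\to y.
\]
Now consider all sequences $(y_r,v_r)$ such that
\begin{equation} \label{attentive}
y_r\to y,\qquad h(y_r)\to h(y),\qquad
v_r \mbox{ is a regular subgradient at } y_r.
\end{equation}
The {\em subdifferential} $\partial h(y)$ consists of the limits of such sequences $v_r$. The {\em horizon subdifferential} $\partial^\infty h(y)$ consists of the limits of the sequences $\theta_rv_r$, where the scalars $\theta_r>0$ tend to zero. A function has no subgradients where it is infinite, so criticality of $\bar x$ entails that $h(\bar c)$ is finite. We write $\gph(\partial h)=\{(y,v):v\in\partial h(y)\}$.

The following terms come from \cite{LW}.

\begin{definition}
A {\bf multiplier vector} for $\bar x$ is a subgradient $\bar v\in\partial h(\bar c)$ with $\nabla c(\bar x)^*\bar v=0$. A set $G\subset\gph(\partial h)$ is {\bf actively sufficient} for $\bar x$ if $(\bar c,\bar v)\in G$ for some multiplier vector $\bar v$.
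\end{definition}

The theorem \cite[Theorem 2.2]{LW} says that a closed set $G$ is actively sufficient as soon as it passes near a good enough approximate solution of the first-order conditions. The only proof of it that we know is the original one (we refer throughout to the arXiv version). That proof works with approximate multipliers $v_j^r$, one index for each of two tolerances, and applies the Bolzano--Weierstrass theorem at four places: to bound the set of multiplier vectors, to bound $v_j^r$ for fixed $j$, to pass to a limit in $r$, and to pass to a limit in $j$. It also relies on ``robustness'': the fact that allowing general subgradients in \eqref{attentive} enlarges neither subdifferential. The closest later argument we know is that of Mehlitz \cite[Lemma 3.4]{Meh}, for asymptotically stationary points of a different problem, with no set $G$. There bounded and unbounded multiplier sequences are treated separately, each with its own subsequence and its own appeal to robustness.

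Here we make the two tolerances equal, move the approximate multipliers into the unit ball by the map $v\mapsto v/(1+|v|)$, and take one limit there. Transversality keeps the limit off the unit sphere, and undoing the map produces the multiplier vector. The normalization is classical. Scaling of this kind appears in McShane's proof of the Fritz John conditions \cite{McS}, and it amounts to the ``cosmic'' compactification of $\R^m$ in \cite[Chapter 3]{RW}. Using \eqref{cq} to exclude a unit horizon subgradient is also standard, and is the idea behind \cite[Lemma 2.1]{LW}. Our contribution is to show that this one limit proves the whole theorem.

\section{Main result} \label{sec:main}

We can proceed at once to the theorem.

\begin{theorem}[Lewis and Wright] \label{main}
Let Assumption \ref{standing} hold, and let the set $G\subset\gph(\partial h)$ be closed. Then there is a number $\eta>0$ such that the following is true for all $\epsilon,\delta\in(0,\eta]$. If some points $x\in\R^n$ and $\hat c\in\R^m$ and some subgradient $v\in\partial h(\hat c)$ satisfy
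\begin{equation} \label{test}
\begin{gathered}
|x-\bar x|<\delta,\qquad
|\hat c-c(x)|<\delta,\qquad
|h(\hat c)-h(\bar c)|<\delta,\\
|\nabla c(x)^*v|<\delta,\qquad
\dist\big((\hat c,v),G\big)<\epsilon,
\end{gathered}
\end{equation}
then $G$ is actively sufficient for $\bar x$.
\end{theorem}

The statement in \cite{LW} asks for a suitable $\delta$ for each sufficiently small $\epsilon$. It follows on taking $\delta=\eta$.

\begin{proof}
If no $\eta$ works, then $G$ is not actively sufficient, and for each $r=1,2,\ldots$ the system \eqref{test} with $\epsilon=\delta=1/r$ has a solution $(x_r,c_r,v_r)$ with $v_r\in\partial h(c_r)$. We may take $v_r$ to be regular: the inequalities are strict, so they survive small changes in $(c_r,h(c_r),v_r)$, and by the definition of $\partial h$ this triple is a limit of triples with regular subgradients. Note that $x_r\to\bar x$, $c_r\to\bar c$, and $h(c_r)\to h(\bar c)$.

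Put $\theta_r=1/(1+|v_r|)$. The vectors $\theta_rv_r$ lie in the unit ball, so along a subsequence they converge to some $w$ with $|w|\le1$. Then
\[
\theta_r=1-|\theta_rv_r|\to1-|w|
\qquad\mbox{and}\qquad
\nabla c(\bar x)^*w=\lim_r\theta_r\nabla c(x_r)^*v_r=0.
\]
If $|w|=1$, then $\theta_r\to0$, so $w\in\partial^\infty h(\bar c)$ by definition, contrary to \eqref{cq}. Hence $|w|<1$, and
\[
v_r\to\bar v:=\frac{w}{1-|w|},\qquad \nabla c(\bar x)^*\bar v=0.
\]
Since $G$ is closed and $\dist\big((c_r,v_r),G\big)\to0$, we get $(\bar c,\bar v)\in G\subset\gph(\partial h)$. Thus $\bar v$ is a multiplier vector and $G$ is actively sufficient, a contradiction.
\end{proof}

The set of all multiplier vectors never enters this argument, so we need not know that it is nonempty, closed, or bounded. The two uses of robustness are also accounted for. For $\partial^\infty h$, the choice of regular subgradients does that work. For $\partial h$, there is no work to do, because the limit lies in $G$. Lower semicontinuity of $h$ is not used, and criticality of $\bar x$ is used only to make $h(\bar c)$ finite.

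The identification results in \cite[Sections 4--6]{LW}, on nonlinear programming, partial smoothness, and proximal subproblems, invoke the theorem through two consequences \cite[Corollaries 2.3 and 2.5]{LW}. We record both.

\begin{corollary} \label{family}
Let Assumption \ref{standing} hold, and let ${\cal G}$ be a finite collection of closed subsets of $\gph(\partial h)$. Then a single number $\eta>0$ serves in Theorem \ref{main} for every $G\in{\cal G}$.
\end{corollary}

\begin{proof}
Take the least of the finitely many numbers that the theorem provides.
\end{proof}

\begin{corollary} \label{sequence}
In the setting of Corollary \ref{family}, let $x_r\to\bar x$, $v_r\in\partial h(c_r)$, and $G_r\in{\cal G}$, and suppose that
\[
|c_r-c(x_r)|+|h(c_r)-h(\bar c)|+|\nabla c(x_r)^*v_r|
+\dist\big((c_r,v_r),G_r\big)\to0.
\]
Then $G_r$ is actively sufficient for $\bar x$ for all but finitely many $r$.
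\end{corollary}

\begin{proof}
For large $r$, the triple $(x_r,c_r,v_r)$ satisfies \eqref{test} with $G=G_r$ and $\epsilon=\delta=\eta$.
\end{proof}

\section{Classical nonlinear programming} \label{sec:nlp}

The vector $w$ in the proof has a familiar meaning for the problem of minimizing $f(x)$ subject to $p(x)=0$ and $q(x)\le0$, with $C^1$ data. As in \cite[Section 4]{LW}, take $c=(f,p,q)$, and let $h(u,y,z)$ equal $u$ when $y=0$ and $z\le0$, and $+\infty$ otherwise. At a point $(u,0,z)$ with $z\le0$, the subgradients of $h$ are the vectors $(1,\lambda,\mu)$, and the horizon subgradients are the vectors $(0,\lambda,\mu)$, where in both cases $\mu\ge0$ and $\langle\mu,z\rangle=0$.

The first component of $\theta_rv_r$ is therefore $\theta_r$ itself. Hence the limit has the form $w=(\theta,\lambda,\mu)$ with $\theta=1-|w|\ge0$, and in particular it is nonzero. It satisfies the Fritz John conditions
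\[
\theta\nabla f(\bar x)+\nabla p(\bar x)^*\lambda+\nabla q(\bar x)^*\mu=0,
\qquad \mu\ge0,\qquad \langle\mu,q(\bar x)\rangle=0.
\]
The case $|w|=1$ is the abnormal case $\theta=0$. Condition \eqref{cq}, which here is the Mangasarian--Fromovitz constraint qualification, excludes it, and $\bar v=w/\theta$ gives the Karush--Kuhn--Tucker multipliers. Without \eqref{cq}, the abnormal case can occur and identification can fail.

\begin{Exa}
{\rm
Minimize $x\in\R$ subject to $-x\le0$ and $-x^2\le0$. Here $c(x)=(x,-x,-x^2)$, the minimizer is $\bar x=0$, and the multiplier vectors are $(1,1,\mu_2)$ with $\mu_2\ge0$. So the closed set
\[
G=\big\{\big((u,z_1,0),(1,0,\mu_2)\big): u\in\R,~ z_1\le0,~\mu_2\ge0\big\}
\subset\gph(\partial h)
\]
is not actively sufficient. Nevertheless, the sequences
\[
x_r=\frac1r,\qquad
c_r=\Big(\frac1r,-\frac1r,0\Big),\qquad
v_r=\Big(1,0,\frac r2\Big)
\]
have $(c_r,v_r)\in G$ and $\nabla c(x_r)^*v_r=0$, and for any $\epsilon,\delta>0$ they satisfy \eqref{test} once $r$ is large. The vectors $\theta_rv_r$ converge to the unit vector $w=(0,0,1)$, which violates \eqref{cq}.
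}
\end{Exa}

\end{document}
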